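# A Reduction Technique for T-Joins in Minor-Free Graphs and Planar Maximum Cuts with Small Integer Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum weight $T$-join problem, on graphs with an excluded minor and with small integer weights, is reduced to a sequence of cardinality matching problems. If the graph has $n$ vertices and no $K_h$ minor, and the weights have magnitude at most $W$, the total work is that of $O((h^2nW)^{1/3}\log^2 n)$ cardinality matchings of linear size. Combined with a recently announced almost-linear matching algorithm, this gives expected time $n^{4/3+o(1)}$ for unweighted planar maximum cut, and for the unweighted Chinese postman problem on graphs excluding a fixed minor. For planar maximum cut with bounded degrees and bounded integer weights, the expected time is $n^{5/4+o(1)}$. The previous exponent for these problems was $3/2$.

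## 1. Introduction

Gabow [G83] solved degree-constrained subgraph and bidirected flow problems by reducing each instance to a sequence of sparse matching problems. His weighted bounds were larger than his cardinality bounds. Scaling later brought the two together for integer weights, at roughly $m\sqrt n$ for matching on $n$ vertices and $m$ edges [GT, DPS]. They have now separated again. A preprint [O] gives an $m^{1+o(1)}$ algorithm for cardinality matching in general graphs, while the corresponding weighted result [CKL] covers only bipartite graphs and ordinary flows.

A basic weighted problem that is not bipartite is the minimum $T$-join [EJ]. It is the degree-constrained subgraph problem in which only the parity of each degree is prescribed. It includes the Chinese postman problem, shortest paths in undirected graphs with negative edges but no negative cycles, planar maximum cut [H], and ground states of planar spin glasses [BMRU].

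On planar graphs two methods reach $n^{3/2}$, up to logarithmic factors. One is scaling. The other solves the two sides of a separator recursively, and then does one search for each of the $O(\sqrt n)$ separator vertices [LT, Ba, SWK]. To our knowledge no smaller exponent was known, even for weights $\pm1$ on a square grid.

We lower the exponent for small weights. Throughout, weights are integers of either sign with magnitude at most $W\ge 1$, and $\mu(m)$ is the time for cardinality matching. The bounds in terms of $\mu$ use only classical results. The bounds containing $o(1)$ also use [O], and are expected times of algorithms whose output is always correct.

(1) **Graphs with an excluded minor.** Given a connected graph with no $K_h$ minor, and the number $h$, we find a minimum $T$-join in time $O((h^2nW)^{1/3}\mu(m)\log^2 n)$. For simple graphs and fixed $h$ and $W$ this is $n^{4/3+o(1)}$. It is polynomially faster than scaling whenever $h^2W\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

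(2) **Planar maximum cut.** We find a maximum weight cut of a simple planar graph in time $n^{4/3+o(1)}W^{1/3}$. The bound of [Ba, SWK], which allows arbitrary weights, is $O(n^{3/2}\log n)$.

(3) **Plane graphs with short faces.** If every face has length at most $d$, we find a minimum $T$-join in time $O(m^{1/4}\sqrt{dW}\,\mu(m)\log m)$. So maximum cut on planar graphs of bounded degree takes time $n^{5/4+o(1)}\sqrt W$. This covers the $\pm J$ spin glass on the square grid, with free boundary and no external field.

(4) **Graphs of superlinear growth.** Suppose $W$ is fixed, and balls of every radius $R$ up to the diameter have $\Omega(R^{1+\alpha})$ vertices, for a fixed $\alpha>0$. Then we find a minimum $T$-join in time $m^{1+o(1)}n^{1/(2+\alpha)}$. No minor need be excluded.

These results fall short of the general question. They give no improvement for arbitrary graphs, for large weights, or for weighted perfect matching itself.

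The new point is that separator vertices should not be counted one by one. After the recursive calls, all parity errors lie on the separator. Any even set of errors on a tree can be repaired using each tree edge at most once. So a tree of weight $g$ in the separator accounts for a duality gap of at most $g$, however many errors it carries. Such a gap can be closed by $O(\sqrt g)$ cardinality matchings. A separator made of $q$ trees of total weight $g$ therefore costs $O(q+\sqrt g)$ matchings. Under this measure the separators we use for (1) are not the smallest ones. They may have about $n^{2/3}$ vertices.

Several ingredients are borrowed. Recursion on separators for matching is from [LT]. Computing a cardinality matching for each unit of dual adjustment appears in [G85, P], and the square-root balance goes back to [HK]. Sparse vertex substitutes are from [G83], and linear-size gadgets for $T$-joins are in [BKVZ]. Our last search from an extra vertex follows Section 6 of [G83], and it produces a rooted dual solution of the kind studied by Sebő [S]. The separator procedure of Section 5 is that of Plotkin, Rao and Smith [PRS]. For planar *bipartite* weighted matching, the exponent $4/3$ was obtained in [AKLR] by a different method.

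Section 2 gives definitions and the reduction to matching. Section 3 shows that dual variables respect our substitutes. Section 4 proves the merging theorem. Sections 5–7 derive (1)–(4).

## 2. Basic Problems and Reductions

Let $G=(V,E)$ be a connected graph with edge weights $c$. Parallel edges are allowed. For $S\subseteq V$, $\delta(S)$ is the set of edges with exactly one end in $S$. For $J\subseteq E$, $\partial J$ is the set of vertices of odd degree in $J$. Symmetric difference is written $\triangle$. Arithmetic on $O(\log (mW))$-bit numbers takes unit time.

(i) **Minimum $T$-join.** Given $T\subseteq V$ of even size, find a set $J$ of least weight with $\partial J=T$.

(ii) **Chinese postman.** For nonnegative weights, find a shortest closed walk that uses every edge. The edges to be repeated form a minimum $\partial E$-join [EJ].

(iii) **Planar maximum cut.** The cuts of a connected plane graph are the $\emptyset$-joins of its dual. So a maximum cut is a minimum $\emptyset$-join of the dual under negated weights [H].

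Let $N$ be the set of negative edges. Then $c(J)=|c|(J\triangle N)+c(N)$, and $J$ is a $T$-join exactly when $J\triangle N$ is a $(T\triangle\partial N)$-join. So we may assume $c\ge0$ and discard loops. We also double the weights. From now on, *all weights are even integers in $[0,2W]$*.

We turn $(G,T)$ into a matching problem on a graph $\hat G$. Fix an order of $E$. Each vertex $v$ is replaced by a *substitute* $K_v$. This is a sequence of *layers*, one for each edge incident to $v$, taken in the fixed order.

- A layer is a clique on four vertices, except that the first layer has five vertices if $v\in T$.
- Consecutive layers are completely joined. All edges within $K_v$ have weight 0.
- For each edge $e=uv$, the layer of $e$ in $K_u$ is completely joined to the layer of $e$ in $K_v$. These edges have weight $c_e$ and are the *copies* of $e$.

Thus $\hat G$ has size $O(m)$, and $|K_v|$ is odd exactly when $v\in T$. For a matching $M$ of $\hat G$, let $J(M)$ be the set of edges of $G$ with an odd number of copies in $M$.

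**Lemma 2.1.** (i) $c(J(M))\le c(M)$. If $M$ covers $K_v$, then $v\in\partial J(M)$ exactly when $v\in T$.

(ii) Every $T$-join gives a perfect matching of $\hat G$ of the same weight.

**Proof.** (i) Weights are nonnegative. If $M$ covers $K_v$, the number of its edges leaving $K_v$ has the parity of $|K_v|$.

(ii) Match one copy of each edge of the join. Each substitute has an even number of vertices left, including some from every layer. These lie on a path of weight 0, and we match alternate edges of that path. ∎

We next recall the weighted matching algorithm [E]. A *blossom* consists of an odd number, at least three, of disjoint *children*, joined in a cycle by *blossom edges*. Each child is a vertex or a blossom. For every vertex $a$ of a blossom $B$, the edges of $B$ and its subblossoms contain a perfect matching of $B-a$. This matching has no edge leaving a subblossom that contains $a$, and exactly one edge leaving every other subblossom.

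A *dual structure* is a laminar family of blossoms, closed under taking subblossoms, with a number $y_a$ for each vertex and a number $z_B\ge0$ for each blossom. Put $d(a)=y_a+\sum_{B\ni a}z_B$. The *slack* of an edge $ab$ is

$$c_{ab}-y_a-y_b-\sum_{B:\,ab\in\delta(B)}z_B\;=\;c_{ab}-d(a)-d(b)+2\sum_{B\ni a,b}z_B. \tag{2.1}$$

All slacks must be nonnegative. All blossom edges must be *tight*, that is, have slack 0. The *value* of the structure is $Z=\sum y_a+\sum z_B$. Every perfect matching has weight at least $Z$. A blossom is *positive* if $z_B>0$.

The *nodes* of a structure are its maximal blossoms and the vertices in no blossom. The *tight graph* consists of the nodes and the tight edges between them. Any matching of the tight graph extends into the blossoms, leaving one exposed vertex for each exposed node. We call the extension a *compatible* matching. Its edges are tight, and at most one of them leaves any blossom.

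**Search Properties** [E, GMG]

(i) A search starts from a dual structure and a compatible matching. It grows alternating trees of nodes along tight edges, rooted at the exposed nodes. Nodes at even depth are *outer* and the others are *inner*. The search forms new outer blossoms with $z_B=0$, and expands inner blossoms with $z_B=0$. It ends if it finds an augmenting path, which it uses to enlarge the matching.

(ii) Dual variables change only when the forest is *stalled*. This means that every tight edge leaving an outer node ends in an inner node, and every inner blossom is positive. The variables of the outer nodes then rise, and those of the inner nodes fall, by the largest feasible common amount. If that amount is unbounded the search ends. In that case every edge leaving an outer node ends in an inner node.

(iii) A search on a graph of size $O(m)$ takes time $O(m\log 2m)$.

Finally, $\mu(m)$ bounds the expected time to find a maximum cardinality matching in an arbitrary graph of size $O(m)$. We assume that $\mu(m)\ge m\log 2m$ and that $\mu(m)/m$ is nondecreasing.

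The theorem of [O] gives a randomized algorithm for simple graphs that always runs in time $(n+m)^{1+o(1)}$ and returns a maximum matching with probability at least $2/3$. One search tests its answer, and we repeat on failure. So we may take $\mu(m)=m^{1+o(1)}$.

## 3. Clean Dual Structures

We work on $\hat G$, and once on a graph $\hat G^+$. The latter has one more vertex $\rho$, joined by edges of weight 0 to all vertices of one layer. The vertex $\rho$ is always exposed.

A dual structure is *clean* if $y_a=0$ for every vertex $a$ of $\hat G$, and every positive blossom contains each substitute that it meets. In a clean structure all edges within substitutes are tight.

On $\hat G$, a positive blossom of a clean structure corresponds to a set $S\subseteq V$ with $|S\cap T|$ odd. Writing $z_S$ for its variable, we have

$$\sum_{S:\,e\in\delta(S)}z_S\le c_e\qquad\text{for every } e\in E. \tag{3.1}$$

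**Substitute Principle.** In a stalled forest of a clean structure, every inner node is a positive blossom, and every outer node contains each substitute that it meets. Hence a search keeps the structure clean.

**Proof.** Suppose a single vertex $a$ is an inner node. Then $a\ne\rho$, so $a$ lies in a layer $L$. No positive blossom meets $L$, since it would contain $a$. So all vertices of $L$ have the same tight neighbors outside $L$. Let $P$ and $Q$ be the parent and child of $a$. They are distinct outer nodes.

Let $a'$ be another vertex of $L$. Every tight neighbor of $a$, other than $a'$, is a tight neighbor of $a'$. If $a'$ were in an outer node, a tight edge would join that node to whichever of $P,Q$ differs from it. This is impossible in a stalled forest. So $a'$ is outside $P$ and is joined to $P$ by a tight edge. Its node is therefore inner. That node is not a positive blossom, so it is the vertex $a'$ itself.

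Thus $L$ consists of at least four inner nodes. Their children, together with the parent of one of least depth, are at least five distinct outer nodes. Each contains a neighbor of $L$. But the neighbors of $L$ lie in at most three layers, apart from $\rho$. A layer is a clique of tight edges, so it meets at most one outer node. This allows only four outer nodes, a contradiction. So every inner node is a positive blossom.

Now suppose an outer node contains part, but not all, of $K_v$. Some edge within $K_v$ leaves the node. This edge is tight, so it ends in an inner node. That node is a positive blossom and must contain all of $K_v$, a contradiction. ∎

The first operation on clean structures is a *round*. It applies to a clean structure on $\hat G$ whose variables are integers.

**Step A.** Expand maximal blossoms with $z_B=0$ until there are none. Find a maximum cardinality matching of the tight graph, and let $k$ be the number of exposed nodes. Grow the search forest until it is stalled. (*Comment:* No augmenting path is found, since the matching is maximum and no blossom is expanded.)

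**Step B.** Divide the $k$ trees into two classes, according to the parity of $d$ on their vertices. In the larger class, add 1 to the variable of each outer node and subtract 1 from the variable of each inner node.

**Lemma 3.1.** A round takes time $O(\mu(m))$ and leaves a clean integral structure. It increases $Z$ by at least $k/2$, and increases each $d(a)$ by at most 1. Also $k\le|T|$.

**Proof.** Weights are even, so by (2.1) the slack of $ab$ has the parity of $d(a)+d(b)$. In particular the two ends of a tight edge have the same parity. The vertices of a tree are connected by tight edges, so the classes are well defined.

Consider an edge leaving an outer node of the chosen class. If it is tight, it ends in an inner node of the same class, and its slack does not change. If it ends in another outer node of the same class, its slack is positive and even, and falls by 2. In every other case its slack is at least 1 and falls by at most 1. No other slack falls, and blossom edges stay tight.

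By the Substitute Principle, inner nodes are blossoms with $z_B\ge1$, and outer nodes are blossoms made of whole substitutes. So the new structure is clean and integral. Each tree has one more outer node than inner nodes, which gives the increase in $Z$. Each vertex lies in only one node, which gives the bound on $d$.

In Step A every maximal blossom contains the substitute of a vertex of $T$. A substitute $K_v$ outside the blossoms can be matched internally, except for one vertex when $v\in T$. So $k\le |T|$. The time is that of one cardinality matching and one search. ∎

The second operation finishes the problem and frees a chosen vertex from all blossoms.

**Lemma 3.2.** Suppose we are given a clean structure on $\hat G$, a compatible matching with $k$ exposed vertices, and a vertex $r\in V$. In time $O((k+1)m\log 2m)$ we can find a $T$-join $J$ and a clean integral structure of value $c(J)$ in which no blossom meets $K_r$. The join $J$ is minimum.

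**Proof.** Since $G$ is connected it has a $T$-join, so $\hat G$ has a perfect matching. Hence $k/2$ searches give a compatible perfect matching $M$. The structure stays clean.

Form $\hat G^+$ by joining $\rho$ to a layer of $K_r$. Set $y_\rho=-d(a)$ for a vertex $a$ of that layer, so that the new edges are tight. Search from $\rho$. There is no augmenting path, so the search ends with an unbounded adjustment. At that point there is no inner blossom. By the Substitute Principle there is then no inner node at all. So no edge leaves the root node, and it is a blossom $B^*$ containing all of $\hat G^+$.

*The variables $z_B$ with $B\ne B^*$ are integers.* Let $Z^*$ be the value of this final structure. For any vertex $a$, the perfect matching of $B^*-a$ given by the blossom edges has weight $Z^*-d(a)$. So $d(a)-Z^*$ is an even integer. Let $\sigma(B)=\sum_{B'\supseteq B}z_{B'}$, and let $ab$ be an edge of the cycle of $B$. By (2.1),

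$$2\sigma(B)=d(a)+d(b)-c_{ab}.$$

So $\sigma(B)-Z^*$ is an integer. For $B\neq B^*$, the variable $z_B$ is the difference between $\sigma(B)$ and the same quantity for the parent of $B$.

*A positive blossom that avoids $\rho$ avoids $K_r$.* Otherwise it contains $K_r$. Let $B_\rho$ be the smallest blossom containing $\rho$. The two cycle edges of $B_\rho$ at $\rho$ lead to two different children, both of which meet $K_r$. By laminarity, a blossom containing $K_r$ must contain $B_\rho$, and hence $\rho$.

Now keep the positive blossoms that avoid $\rho$, with their subblossoms. Discard the other blossoms and $\rho$. No slack decreases. The remaining blossom edges stay tight, because no discarded blossom separates their ends. The matching $M$ had no edge leaving a blossom that contains $\rho$, and has exactly one edge leaving every other blossom. So the remaining structure has value $c(M)$.

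Therefore $M$ is a minimum perfect matching. By Lemma 2.1, $J=J(M)$ is a minimum $T$-join, and its weight is $c(M)$. ∎

## 4. Merging Across a Separator

Let $U$ be a nonempty proper subset of $V$. Form $G_U$ by identifying all of $V-U$ into a single *root* $r$, deleting loops and keeping parallel edges. The graph $G_U$ is connected. Let $m_U$ be its number of edges. Let $T_U$ be $T\cap U$, with $r$ added if this is needed to make the size even.

A *certificate* for $U$ is a $T_U$-join $J$ of $G_U$, together with a clean integral structure on $\hat G_U$ that has value $c(J)$ and has no blossom meeting $K_r$. If $U$ omits just one vertex of $V$, then $G_U=G$, and a certificate solves the original problem.

Suppose $U$ is partitioned into $X,U_1,\dots,U_p$, with no edge joining two different sets $U_i$. Suppose we have a certificate for each $U_i$. We allow $p=0$. The *merge* proceeds as follows.

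**Step 1.** Place the blossoms of all the certificates, with their variables, in $\hat G_U$.

**Step 2.** For $i=1,2,\dots$, do Step A. If $k\le i$, go to Step 3. Otherwise do Step B.

**Step 3.** Apply Lemma 3.2 with the root $r$.

Step 1 gives a clean integral structure. Indeed, a vertex of $U_i$ has the same substitute in $\hat G_{U_i}$ as in $\hat G_U$. No edge meets blossoms from two different certificates, so the slack of an edge meeting a blossom is unchanged. It follows that the merge returns a certificate for $U$.

A forest *covers* $X$ if it contains every vertex of $X$. An isolated vertex counts as a tree.

**Lemma 4.1.** Suppose $X$ is covered by a forest of $G_U$ with $q$ trees and total weight $g$. Then Step B is executed at most $4(q+1)+2\sqrt g$ times.

**Proof.** Let $Z_0$ be the value after Step 1, and let $J_0$ be the union of the joins in the certificates. These joins are disjoint, so $c(J_0)=Z_0$. Call a vertex of $G_U$ *wrong* for an edge set $J$ if it lies in $\partial J\triangle T_U$. All vertices wrong for $J_0$ are in $X\cup\{r\}$.

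In each tree of the forest, take the wrong vertices that belong to $X$, omitting one if their number is odd. An even set of vertices in a tree is $\partial F$ for some set $F$ of its edges. Taking the symmetric difference of $J_0$ with these sets $F$ gives an edge set $J'$ with

$$c(J')\le Z_0+g.$$

The set $Y$ of vertices wrong for $J'$ lies in $X\cup\{r\}$, and $|Y|\le q+1$.

Consider the structure after $t$ executions of Step B. Let $S$ be a set corresponding to a positive blossom. If $S$ avoids $Y$, then $|S\cap\partial J'|=|S\cap T_U|$ is odd, so $J'$ has an edge in $\delta(S)$. By (3.1),

$$\sum_{S:\,S\cap Y=\emptyset}z_S\le c(J')\le Z_0+g.$$

After Step 1, no blossom meets the substitute of a vertex in $X\cup\{r\}$. So by Lemma 3.1, $d$ is now at most $t$ on these substitutes. Hence

$$\sum_{S:\,S\cap Y\ne\emptyset}z_S\le t\,|Y|\le t(q+1).$$

Thus the value has risen by at most $g+t(q+1)$. On the other hand, the $i$th execution has $k>i$, and so raises the value by more than $i/2$. Therefore $t^2/4\le g+t(q+1)$, which gives the bound. ∎

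The forest appears only in the analysis. The merge does not use it.

**Theorem 4.1.** If $X$ is covered by a forest of $G_U$ with $q$ trees and weight $g$, the merge takes time

$$O\big(\min\{1+q+\sqrt g,\ |U|\}\cdot\mu(m_U)\big).$$

**Proof.** Let Step B be executed $t$ times. Lemma 4.1 bounds $t$. Also $t\le|T_U|\le|U|+1$, by Lemma 3.1. Step 2 takes time $O((t+1)\mu(m_U))$. Step 3 begins with $k\le t+1$, so by Lemma 3.2 it obeys the same bound. ∎

We use the merge recursively. The sets $U$ at one level of the recursion are disjoint, so their values $m_U$ sum to at most $2m$. Since $\mu(m)/m$ is nondecreasing,

$$\sum_{U\text{ at one level}}\mu(m_U)\le2\mu(m). \tag{4.1}$$

## 5. Graphs with an Excluded Minor

We need separators for which $q+\sqrt g$ is small. The procedure of [PRS] supplies them. We include the proof, since we use the form of the separator and not only its size.

**Lemma 5.1.** Let $\Gamma$ be a graph with $u$ vertices, $e$ edges and no $K_h$ minor, and let $\ell\ge1$ be an integer. In time $O((1+u/\ell)(u+e))$ we can find a vertex set $X$ with the following properties.

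(i) Every component of $\Gamma-X$ has at most $2u/3$ vertices.

(ii) $X$ consists of at most $u/\ell$ single vertices, and fewer than $h$ disjoint trees of $\Gamma$, each with $O(h\ell\log 2u)$ edges.

**Proof.** If no component of $\Gamma$ has more than $2u/3$ vertices, take $X=\emptyset$. Otherwise let $R$ be the large component. We maintain a set $X_0$ and a collection of disjoint trees, all outside $R$ and initially empty. The following conditions hold before each iteration.

- $R$ is connected, and $|R|>2u/3$.
- Every neighbor of $R$ lies in $X_0$ or in one of the trees.
- The trees are pairwise adjacent, and each is adjacent to $R$.

An iteration does a breadth-first search in $R$ from any vertex, giving levels $L_0,\dots,L_s$. Let $a_i$ and $b_i$ be the numbers of vertices before and after $L_i$. Call $L_i$ *thin* if $0<i<s$ and $|L_i|\le\min(a_i,b_i)/\ell$.

*Case 1: some level is thin.* Move one thin level from $R$ to $X_0$.

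*Case 2: no level is thin.* For each $0<i<s$, either $a_{i+1}>(1+1/\ell)a_i$ or $b_{i-1}>(1+1/\ell)b_i$. Hence $s=O(\ell\log 2u)$. Take the search paths from $L_0$ to one neighbor of each current tree. Together with $L_0$ they form a new tree, adjacent to all the current ones. Extend it within $R$, if necessary, to at least $\min(\ell,|R|)$ vertices. Remove it from $R$ and add it to the collection. It has $O(h\ell\log 2u)$ edges. The trees form a clique minor, so there are fewer than $h$ of them.

In either case, examine what remains of $R$. If it has a component with more than $2u/3$ vertices, that component becomes $R$. We drop the trees not adjacent to it and continue. Otherwise we stop, and let $X$ consist of $X_0$ and all the current trees.

Let $R$ be the set at the start of the last iteration. Each component of $\Gamma-X$ lies inside $R$ or outside it. Those inside have at most $2u/3$ vertices, by the stopping rule. Those outside have fewer than $u/3$. This proves (i).

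Charge each level moved in Case 1 to the smaller of its two sides. That side has at least $\ell|L_i|$ vertices. It has at most $u/2$ vertices, so it is disjoint from every later $R$. Hence $|X_0|\le u/\ell$, proving (ii).

Every iteration except the last removes at least $\ell$ vertices from $R$, and takes linear time. This gives the time bound. ∎

The algorithm starts with $U$ equal to $V$ less one vertex. To find a certificate for a set $U$ with $u$ vertices, it does the following.

**Step 1.** Apply Lemma 5.1 to the induced subgraph $G[U]$, with
$$\ell=\big\lceil u^{2/3}/(h^2W)^{1/3}\big\rceil .$$

**Step 2.** Recursively find a certificate for each component of $G[U]-X$.

**Step 3.** Merge.

**Theorem 5.1.** Let $G$ be connected, with no $K_h$ minor, and with integer weights of magnitude at most $W$. Given $h$, a minimum $T$-join can be found in time
$$O\big((h^2nW)^{1/3}\,\mu(m)\log^2n\big).$$
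With the algorithm of [O], the expected time is $m^{1+o(1)}(h^2nW)^{1/3}$.

**Proof.** Correctness follows from Section 4. Consider one set $U$, and put $\lambda=(h^2uW)^{1/3}$. Then $u/\ell\le\lambda$, so Step 1 takes time $O(\lambda m_U)$.

If $h^2W>u^2$, then $u<\lambda$. By Theorem 4.1 the merge takes time $O(\lambda\mu(m_U))$.

Otherwise $\ell\le2u^{2/3}/(h^2W)^{1/3}$. Lemma 5.1 gives a forest covering $X$ with

$$q\le u/\ell+\min(h,u)\le2\lambda,\qquad g=O(h^2\ell W\log 2u)=O(\lambda^2\log 2u).$$

So the merge takes time $O(\lambda\sqrt{\log 2u}\;\mu(m_U))$.

The recursion has $O(\log n)$ levels. Summing with (4.1) gives the bound. ∎

A simple graph excluding a fixed minor has $O(n)$ edges. The dual of a simple planar graph has $O(n)$ edges and no $K_5$ minor. So the reductions of Section 2 give the following.

**Theorem 5.2.** Let the weights be integers of magnitude at most $W$. With the algorithm of [O], each of these problems can be solved in expected time $n^{4/3+o(1)}W^{1/3}$:

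(i) maximum cut in a simple planar graph;

(ii) the Chinese postman problem, with nonnegative weights, in a simple connected graph excluding a fixed minor.

## 6. Plane Graphs with Short Faces

When faces are short, the whole separator can be covered by one small tree. We use Miller's theorem [M]: a simple plane triangulation with $s$ vertices has a simple cycle of at most $\sqrt{8s}$ vertices, with at most $2s/3$ vertices strictly on each side, and such a cycle can be found in linear time.

Let $G$ be a connected plane graph whose face boundaries have length at most $d$. Before the normalization of Section 2, replace each edge $e$ by a path of three edges with weights $c_e,0,0$. The new vertices are not in $T$. This gives an equivalent problem on a simple plane graph of size $O(m)$, with faces of length at most $3d$. Call it $G$ again.

Each set $U$ in the recursion comes with a simple plane triangulation $H$ whose vertex set contains $U$. Regard every vertex of $H$ outside $U$ as a name for the root of $G_U$. We maintain two properties.

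**Triangulation Properties**

(i) Every edge of $G[U]$ is an edge of $H$.

(ii) The ends of every edge of $H$ are joined in $G_U$ by a walk of at most $3d$ edges.

Initially $U$ is $V$ less one vertex, and $H$ is obtained by adding edges inside the faces of $G$. Both properties hold. A pair $(U,H)$, where $H$ has $s$ vertices, is processed as follows.

**Step 1.** If $s\le200$, merge with $X=U$ and return.

**Step 2.** Find Miller's cycle $C$ in $H$. Let $X=U\cap V(C)$. Let $U_1$ and $U_2$ be the vertices of $U$ strictly inside and strictly outside $C$.

**Step 3.** For each nonempty $U_i$, form $H_i$ from $C$ and the corresponding side of $H$. Replace the other side by one new vertex adjacent to all of $C$. Recursively process $(U_i,H_i)$.

**Step 4.** Merge.

By Property (i), no edge of $G$ joins $U_1$ to $U_2$, so the merge applies. Property (i) clearly passes to $H_i$. Property (ii) passes to the old edges of $H_i$ because $G_{U_i}$ arises from $G_U$ by identifying vertices. It holds for the new edges because both of their ends name the root.

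**Theorem 6.1.** Let $G$ be a connected plane graph with faces of length at most $d$, and with integer weights of magnitude at most $W$. A minimum $T$-join can be found in time
$$O\big(m^{1/4}\sqrt{dW}\;\mu(m)\log 2m\big).$$

**Proof.** For $s>200$, each $H_i$ has at most $2s/3+\sqrt{8s}+1\le0.9s$ vertices. So there are $O(\log 2m)$ levels.

Together $H_1$ and $H_2$ have at most $s(1+O(s^{-1/2}))$ vertices. Sizes decrease geometrically along each branch of the recursion, so the product of these factors along a branch is bounded. Hence the triangulations at one level have total size $O(m)$, and all cycles are found in time $O(m\log 2m)$.

A merge in Step 1 takes time $O(\mu(m_U))$. In Step 4, Property (ii) turns $C$ into a closed walk in $G_U$ that visits all of $X$ and has $O(d\sqrt m)$ edges. So $X$ is covered by one tree of weight $O(dW\sqrt m)$. By Theorem 4.1 the merge takes time $O(m^{1/4}\sqrt{dW}\,\mu(m_U))$. Now sum with (4.1). ∎

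The face lengths of the dual of a connected plane graph are the vertex degrees of that graph. This gives our second bound for maximum cut.

**Theorem 6.2.** Consider a simple planar graph with maximum degree $d$ and integer weights of magnitude at most $W$. With the algorithm of [O], a maximum cut can be found in expected time $n^{5/4+o(1)}\sqrt{dW}$.

## 7. Graphs of Superlinear Growth

A light tree helps even when it separates nothing, provided that it passes near every vertex. In this section we use a single merge, with $U$ equal to $V$ less one vertex and $X=U$. It starts from the empty structure.

**Lemma 7.1.** Suppose $G$ has a tree of weight $g$, and every vertex is joined to this tree by a path of weight at most $D$, where $D\ge1$. Then this merge takes time
$$O\big((\sqrt g+D\log (2nW))\,\mu(m)\big).$$

**Proof.** Let $\tau$ be the weight of a minimum $T$-join, and let $\gamma=\tau-Z$. This is a nonnegative integer, initially at most $2nW$.

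Consider the compatible matching $M$ of Step A. It has weight at most $Z$ and leaves $k$ vertices exposed. By Lemma 2.1, $J(M)$ has the wrong parity at no more than $k$ vertices. Move these errors to the tree along paths of weight at most $D$, and then cancel them within the tree. This shows that

$$\gamma\le g+kD.$$

While $\gamma>2g$, we therefore have $k\ge\gamma/(2D)$. By Lemma 3.1, Step B then multiplies $\gamma$ by at most $1-1/(4D)$. So $\gamma\le2g$ after $O(D\log(2nW))$ rounds.

Any $s$ further executions of Step B raise $Z$ by more than $s^2/4$, by the stopping rule. So $s=O(\sqrt g)$. The time for Step 3 of the merge is bounded as in Theorem 4.1. ∎

**Theorem 7.1.** Fix $\alpha,\beta>0$ and $W$. Let $G$ be connected, with integer weights of magnitude at most $W$. Measure distance by number of edges, and suppose that every ball whose radius $R$ is an integer between 1 and the diameter has at least $\beta R^{1+\alpha}$ vertices. Then a minimum $T$-join can be found in time
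$$O\big(n^{1/(2+\alpha)}\mu(m)\log n\big).$$

**Proof.** Let $R=\lceil n^{1/(2+\alpha)}\rceil$. If the diameter is less than $R$, apply Lemma 7.1 to a tree with one vertex.

Otherwise take a maximal set of vertices at pairwise distance more than $2R$. Their balls of radius $R$ are disjoint, so there are $O(n/R^{1+\alpha})$ of them. Every vertex is within distance $2R$ of a chosen vertex. Since $G$ is connected, the chosen vertices can be linked together by paths of at most $4R+1$ edges, using one path for each chosen vertex after the first.

So Lemma 7.1 applies with $D=O(R)$ and $g=O(n/R^{\alpha})=O(R^2)$. ∎

For example, the $s\times s\times s$ cubic lattice has $\alpha=2$. With bounded integer weights and the algorithm of [O], its minimum $T$-joins are found in expected time $n^{5/4+o(1)}$.
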